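# Reaching Joint Commitments under a Fixed Crash Adversary Is Polynomial, NP-Complete, PSPACE-Complete or Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dynamic Deontic Simplicial Logic (**DDSL**), an update model lists the joint commitments that agents may establish. We ask whether the agents can actually establish one of them when they act asynchronously and some of them fall silent. The agents run deterministic protocols and share a read/write board. Some groups also have a chat that orders their messages. An adversary, given by an arbitrary family of sets of agents, specifies when they must finish. For every fixed setting of this kind, we determine the complexity of deciding whether a finite update, or more generally a finite distributed task, can be carried out. The problem is in P, NP-complete, PSPACE-complete or undecidable, according to an explicit combinatorial test on the setting. In all decidable settings, a task is solvable exactly when it has a *plan*, a finite object built recursively over the links of its input complex. Tasks need not be colorless, and adversaries need not be wait-free, symmetric or closed under supersets.

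**Keywords:** Joint commitments, Simplicial complexes, Task solvability, Adversaries, Complexity

## 1 Introduction

Cignarale and Rincon Galeana [10] use chromatic simplicial complexes to record who is committed together with whom. In their logic **DDSL**, an update model describes the commitments on offer, and a product update computes those that can result. Their examples depend on how the agents talk. Friends may use one group chat or separate conversations, and one of them may stop answering, which is called *ghosting*. The logic itself takes the joint action as given. It does not say whether agents who know only their own vertices can bring that action about.

We study this question for every pattern of chats and every pattern of ghosting. An update is a distributed task in the sense of [18], chats are consensus objects [19], and ghosting is crashing. So the question is also a basic one in distributed computing: in which asynchronous models can the solvability of a task be decided, and at what cost?

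**Survey of the literature:** Biran, Moran and Zaks characterized the tasks solvable with one crash by graph connectivity [6], and showed that recognizing them is NP-hard [7]. Chor and Moscovici [9] characterized randomized solvability, where consensus is available. Wait-free read/write solvability has a topological characterization [22], and it is undecidable for three processes [15].

Herlihy and Rajsbaum [21] studied the border of decidability across resilience levels and shared objects. For symmetric models, the undecidability threshold that appears below goes back to their work. The decision procedures that we know from this line of work [20, Ch. 5] concern *colorless* tasks, in which an agent may copy another agent's output. Colorless tasks are also understood under arbitrary adversaries [12,16].

Commitments cannot in general be copied. An agent that has committed also constrains everyone who arrives later. For such general tasks there are characterizations in the wait-free model [4,25,27], under fair adversaries [24], and in very general models [3], but these do not provide a complexity classification. Decision procedures are known for two-process affine models [23], for set agreement tasks [11], and for tasks given by their output sets [2].

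**Main contributions:** We assign a *rank* to each setting of chats and adversary. Without chats it is the set consensus power of Gafni and Kuznetsov [16]. For a fixed setting and explicitly given finite tasks, we prove that solvability is:

- in P if the rank is at most 1;
- NP-complete or PSPACE-complete if the rank is 2, with an explicit condition separating the two cases;
- undecidable if the rank is at least 3.

The lower bounds already hold for **DDSL** updates. The upper bounds come from a characterization of solvability by plans, which is necessary in every setting and sufficient up to rank 2. To our knowledge, both the classification and this characterization are new. The PSPACE-complete case already occurs with four agents and read/write memory alone.

Several ingredients are borrowed. The necessity proof adapts the valency argument of [13]. The frozen sets in our protocol play the role of the cores in the Borowsky–Gafni convergence algorithm [26], and its phases follow the participating set as in [11]. The undecidable case is a reduction to results of [16,21].

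**Motivating example:** Three friends $a,b,c$ are each privately for or against a party. Each must commit to coming or to staying away. A unanimous wish must be respected, and it must not happen that exactly two come. This is a form of the majority consensus task of [4].

- *Version 1:* The friends have only a notice board, and anyone may ghost. No protocol works.
- *Version 2:* In addition, $a$ and $b$ have a private chat. Now a protocol exists.

Suppose next that the friends want to recognize *all* the updates they can carry out.

- *Version 3:* Every pair has a chat, and anyone may ghost. The problem is NP-complete for three or four friends, and undecidable for five.
- *Version 4:* There are two couples, each with its own chat, and anyone may ghost. The problem is PSPACE-complete.
- *Version 5:* Four friends have only the board, and must finish only if eventually at most two of them keep talking. The problem is again PSPACE-complete.

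**Overview:** Section 2 defines protocols and plans, and formalizes Versions 1 and 2. Section 3 proves soundness and completeness of plans. Section 4 proves the classification, which covers Versions 3 to 5. Section 5 concludes.

## 2 Commitment Protocols for Simplicial Complexes

Let $\mathcal A$ be a finite set of agents. All complexes are finite, colored by $\mathcal A$, and possibly impure. We count the empty set as a face. We write $\chi(X)$ for the colors of a face $X$, and $X+x$ for $X\cup\{x\}$. The *link* of $X$ consists of the faces $Y$ disjoint from $X$ such that $X\cup Y$ is a face.

**Definition 1 (Setting).** A *setting* consists of $\mathcal A$ and two families of subsets of $\mathcal A$:

- the family $\mathcal H$ of *chats*, which contains all singletons and is closed under subsets;
- the *adversary* $\mathcal L$, an arbitrary family of non-empty sets, called *live* sets.

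The setting is *wait-free* if all non-empty sets are live.

**Definition 2 (Task).** A *task* consists of an input complex $C$, an output complex $O$, and a subcomplex $\Delta(X)\subseteq O$ for every $X\in C$, such that $X\subseteq Y$ implies $\Delta(X)\subseteq\Delta(Y)$.

Recall the product update $\mathcal C\otimes\mathcal U$ of a simplicial model $\mathcal C$ and a commitment update model $\mathcal U$ [10]. Its faces are the pairs $(Y,\alpha)$ of equally colored faces of $\mathcal C$ and $\mathcal U$ such that $Y$ satisfies the formula $com(\alpha_a)$ of every vertex $\alpha_a\in\alpha$. The *update task* has output complex $\mathcal C\otimes\mathcal U$ and
$$\Delta(X)=\{(Y,\alpha)\in\mathcal C\otimes\mathcal U \mid Y\subseteq X\}.$$
Thus each agent must choose an action available at its vertex, and the chosen actions must form a joint action. For fixed $\mathcal A$, this task is computable in polynomial time.

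**Definition 3 (Protocol).** A *protocol* assigns a deterministic automaton to each vertex of $C$. In one atomic step, an agent does one of the following:

- it *posts* a message in its own cell of a common board;
- it takes a *snapshot* of the board;
- it appends a message to a chat $H\in\mathcal H$ of which it is a member, and reads that chat.

As part of a step, an agent may *commit*, once, to a vertex of $O$ of its color. The commitment is recorded in its local state. Automata never halt.

In an *execution*, agents start at the vertices of some face of $C$ and take steps in any order. An agent is *correct* if it takes infinitely many steps. The protocol *solves* the task if the following conditions hold.

- *Safety:* at all times the commitments form a face of $\Delta(X)$, where $X$ consists of the vertices of the agents that have taken a step.
- *Liveness:* if the set of correct agents is live, then every correct agent commits.

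The board is standard read/write memory [1]. A chat is equivalent to an unbounded supply of consensus objects for its members [19].

The following lemma lets us specify updates by tables.

**Lemma 4 (Tables).** *Let all facets of $C$ have the same color set $G$. For each facet, let a non-empty list of* admissible *assignments of values to $G$ be given. One can construct in polynomial time an update task on $C$ in which agents commit to values, and in which a set of commitments is permitted exactly when it extends to an admissible assignment on a facet containing the vertices of the committed agents.*

*Proof.* Give each vertex $v$ an atom that is true only at $v$. The vertices of $\mathcal U$ are the pairs $(v,d)$ occurring in admissible assignments, and $com(v,d)$ is the atom of $v$. The facets of $\mathcal U$ are the admissible assignments. Then $\mathcal C\otimes\mathcal U$ is isomorphic to $\mathcal U$. ∎

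We now introduce the invariants of a setting.

**Definition 5 (Cohesion and rank).** Let $B,P\subseteq\mathcal A$.

1. $P^*$ is the union of the live subsets of $P$. Its members are *active* in $P$.
2. $B$ is *cohesive in* $P$ if, for every live $L\subseteq P$, some chat meets all live subsets of $L$ that meet $B$.
3. A live set $L$ is *divided* if $L\setminus H$ contains a live set for every chat $H$.
4. If $P$ contains no live set, then $\rho(P)=0$. Otherwise
$$\rho(P)=1+\max_{L\in\mathcal L,\;L\subseteq P}\;\;\min_{H\in\mathcal H,\;\varnothing\ne H\subseteq L}\rho(L\setminus H).$$
The *rank* of the setting is $\rho(\mathcal A)$.

Informally, a cohesive group is one whose members can always settle a choice when only agents of $P$ take part. Cohesion is preserved when $B$ or $P$ shrinks. Every chat is cohesive, and so is $P\setminus P^*$ in $P$. In a wait-free setting, the cohesive subsets of $P$ are exactly the chats inside $P$. Finally, the following are equivalent: $\rho(P)\le1$; $P$ contains no divided set; every set is cohesive in $P$.

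A plan says what the agents present commit to, and how each possible latecomer is accommodated.

**Definition 6 (Plan).** We define plans over a face $X\in C$ by downward recursion on $X$. We simultaneously define relations $\sim_F$ and $\approx_F$ between them, for $F\subseteq P^*$, where $P=\chi(X)$.

A *plan* $s$ over $X$ consists of:

- an *outcome* $o(s)\in\Delta(X)$ with color set $P^*$;
- for every vertex $x$ of the link of $X$, a plan $s^x$ over $X+x$ with $o(s)\subseteq o(s^x)$.

It must be *coherent*: $(s^x)^y\approx_{P^*}(s^y)^x$ for every edge $\{x,y\}$ of the link.

There is a *move* $s\sim_F t$ with *frozen set* $F$ if:

- $P\setminus F$ is cohesive in $P$;
- $o(s)$ and $o(t)$ agree on the agents in $F$;
- $s^x\approx_F t^x$ for every vertex $x$ of the link.

We write $s\approx_F t$ if a sequence of moves, whose frozen sets all contain $F$, leads from $s$ to $t$. A *root plan* is a plan over the empty face.

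Thus a move is a renegotiation within one cohesive group. Coherence says that the order of two arrivals can be renegotiated without disturbing earlier commitments. For $X\subseteq Y$, let $s^Y$ be the plan obtained by adding the vertices of $Y\setminus X$ in a fixed order.

**Lemma 7 (Properties of plans).** *Let $s,t$ be plans over $X$, and let $X\subseteq Y$.*

1. *$\approx_F$ is an equivalence relation, it grows when $F$ shrinks, and related plans agree on $F$.*
2. *If $s\approx_F t$, then $s^Y\approx_F t^Y$.*
3. *Extending $s$ to $Y$ in any two orders gives plans related by $\approx_{\chi(X)^*}$.*

*Proof.* Item 1 follows from the definition. Item 2 follows by applying the last condition on moves to one vertex at a time. For item 3 it suffices to exchange two consecutive vertices. Coherence relates the results, with a frozen set containing $\chi(X)^*$, and item 2 handles the remaining vertices. ∎

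### 2.1 Formalized Motivating Example

The next section shows that a root plan is always necessary for solvability, and that it is sufficient up to rank 2.

**Example 8.** Write outcomes as words in $\{0,1\}^3$, where $1$ means coming. Lemma 4 turns the party rules into an update task.

- *Version 1.* A move over a facet changes at most one commitment, so it cannot leave the outcome $111$. Suppose that a root plan $s$ gives $111$ on a facet $Y$, and let $Y'$ share an edge $T$ with $Y$. By Lemma 7, $(s^T)^Y$ also has outcome $111$. So two agents come in $s^T$, which forces $111$ in $(s^T)^{Y'}$, and hence in $s^{Y'}$. Walking from the facet where all are in favor to the facet where all are against gives a contradiction.

- *Version 2.* The rank is 2. Let $s_\omega$ denote a plan all of whose outcomes are restrictions of the word $\omega$. Define $s^x=s_{111}$ if $x$ is in favor, and $s^x=s_{000}$ otherwise. Over an edge with opposite wishes, $s_{111}\approx_\varnothing s_{001}\approx_\varnothing s_{000}$. Indeed, the first step changes only the chat $\{a,b\}$ and the second only $\{c\}$, and downward induction on the face shows that both are moves. So $s$ is a root plan.

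## 3 Soundness and Completeness of Plans

We use two standard wait-free protocols that need only the board.

- *Approximate agreement* [5]. Agents start with $0$ or $M$ and return integer *positions* in $[0,M]$ that differ by at most $1$. A position above $0$ is returned only after someone has started with $M$. A position below $M$ is returned only after someone has started with $0$.
- *Adopt–commit* [14]. Every agent returns a proposed value, possibly marked *sure*. If all proposals are equal, all agents are sure. If one agent is sure of $v$, all return $v$.

By a *consensus protocol* we mean one that, in every execution, posts at most one distinct output, which is one of the proposals. An agent that has joined such a protocol keeps running it in the background. Let $Q$ be the set of correct agents. The next lemma assumes that every agent of $Q$ joins. Its proof follows the familiar eventual-leader pattern, with a chat as leader; compare [16].

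**Lemma 9 (Agreement).**

1. *Let $\mathcal M\subseteq\mathcal L$. Suppose that for every $M\in\mathcal M$, some chat meets all members of $\mathcal M$ contained in $M$. Then some consensus protocol produces an output whenever $Q\in\mathcal M$.*
2. *If the rank is at most $2$, there are two consensus protocols, at least one of which produces an output whenever $Q$ is live.*

*Proof.* Every agent keeps incrementing a counter on the board. Given a snapshot, let $T_j$ be the set of agents whose counter is at least $j$. For a family $\mathcal M$, let $\operatorname{est}(\mathcal M)$ be the largest $T_j$ that belongs to $\mathcal M$, if there is one.

Choose $J$ above the final counters of all agents outside $Q$. Eventually $T_0\supseteq\dots\supseteq T_J=Q$ no longer change. So if $Q\in\mathcal M$, then $\operatorname{est}(\mathcal M)$ eventually has a constant value, which contains $Q$.

Now suppose that each agent repeatedly *names* a chat, possibly the empty one. Consensus proceeds in rounds, and the first value of an agent is its proposal. In round $j$, an agent waits until a round-$j$ *winner* is posted. While waiting, if it belongs to the chat it currently names, it sends its value there, and posts the first round-$j$ value in that chat as a winner. It then proposes a posted winner to a fresh instance of adopt–commit, and carries the returned value into the next round. A sure value is posted as the output.

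Once some agent is sure of $v$, all later rounds carry only $v$. So this is a consensus protocol. Suppose that eventually all correct agents permanently name one chat that meets $Q$. Then every round gets a winner. A sufficiently late round has only one winner, so an output is posted.

For item 1, name a fixed chat that meets all members of $\mathcal M$ inside $\operatorname{est}(\mathcal M)$. For item 2, fix for each live $L$ a chat $H_L$ with $\rho(L\setminus H_L)\le1$, and put $L=\operatorname{est}(\mathcal L)$. The first protocol names $H_L$. The second names a chat as in item 1, for the family of live subsets of $L\setminus H_L$. If $Q$ meets the eventual $H_L$, the first protocol produces an output. Otherwise $Q$ belongs to that family, and the second does. ∎

**Theorem 10 (Soundness).** *In a setting of rank at most $2$, every task with a root plan is solvable.*

*Proof.* A *draft* is a triple $(X,s,F)$, where $s$ is a plan over $X$ and $F\subseteq\chi(X)^*$. It *keeps* a commitment of agent $q$ if $q\in F$ and the commitment belongs to $o(s)$. Drafts $(X,s,F)$ and $(Y,t,G)$ with $X\subseteq Y$ are *compatible* if $s^Y\approx_{F\cap G}t$.

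Compatible drafts are joined by a path
$$(X,s,F),\ (Y,s^Y,K),\ \dots,\ (Y,t,K),\ (Y,t,G),\qquad K=F\cap G.$$
The first and last edges are *extension edges*: the plan at one end is the extension of the plan at the other, possibly to the same face. The other edges are *move edges*, each labeled by the frozen set $J\supseteq K$ of its move. Every commitment kept by both ends is kept along the path.

Fix such a path for every ordered pair of compatible drafts, reversing it if needed. Pad all paths with trivial extension edges to a common length $N$.

*The protocol.* Let $s_0$ be a root plan. An agent $p$ posts its vertex and takes a snapshot, which shows a face $Z$ of posted vertices. It enters phase $1$ with the draft $(Z,s_0^Z,\varnothing)$. Each phase $r$ uses fresh instances of all subprotocols, and proceeds as follows.

1. The agent proposes its draft to both protocols of Lemma 9(2), numbered $0$ and $1$. It waits until one of them, say number $i$, has an output $u_i$.

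2. It runs approximate agreement on $[0,3N]$ with input $3Ni$, and posts its position $j$. Let $u_0=w_0,\dots,w_N=u_1$ be the fixed path. The agent's *preference* is $w_k$, where $3k$ is the multiple of $3$ nearest to $j$. It can compute this draft, since it can read $u_0$ if $j<3N$, and $u_1$ if $j>0$. If $j$ is not a multiple of $3$, we say that the agent is *inside* the corresponding edge.

3. If $p$ is not inside a move edge, its *result* is its preference. Suppose that it is inside a move edge with face $Y$ and label $J$. It proposes its preference to the protocol of Lemma 9(1) for
$$\mathcal M=\{L\in\mathcal L\mid L\subseteq\chi(Y),\ L\not\subseteq J\}.$$
The lemma applies because $\chi(Y)\setminus J$ is cohesive in $\chi(Y)$. If $p\in J$, its result is its preference. If $p\notin J$, it waits for one of three events:
   - the consensus protocol has an output, which becomes its result;
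   - a position divisible by $3$ is posted, in which case its result is its preference;
   - a vertex outside $Y$ is posted, in which case it has no result.

4. It posts its result, if any, and takes a snapshot, showing a face $Z$. If $|Z|=r$, $p\in\chi(Z)^*$ and $p$ has not yet committed, it commits according to the outcome of its result. It then takes snapshots until one shows a face $Z$ with $|Z|>r$. Let $A$ be the set of agents whose phase-$r$ results appear in this last snapshot.

5. It *chooses* a draft $(X,s,F)$. If it is inside a move edge with label $J$, and some agent of $A$ lies outside $J$, it chooses that agent's result. Otherwise it chooses its preference. It enters phase $r+1$ with
$$\bigl(Z,\ s^Z,\ F\cup(A\cap\chi(X)^*)\bigr).$$

*Invariants.* We show by induction on $r$ that the drafts entering phase $r$ have three properties.

- **(I1)** Their faces were shown by snapshots, hence are nested, and have at least $r$ vertices.
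- **(I2)** They are pairwise compatible.
- **(I3)** They keep all commitments made in phases before $r$.

For $r=1$ this follows from Lemma 7(3). Assume it for $r$. Then the path in step 2 exists, and its drafts satisfy (I1) and (I3).

Positions differ by at most $1$, so there are two cases. Either all preferences coincide, and then so do all results and choices. Or all agents with a position are inside the same edge. In the second case, if it is a move edge with label $J$, then all results of agents outside $J$ equal the output of the consensus protocol.

The face of any draft known to an agent is contained in that agent's later snapshots. So an agent that sees $|Z|=r$ in step 4 does have a result, and the face of that result is $Z$. Its commitment is therefore well defined. Property (I1) for $r+1$ is immediate.

For (I2), consider two agents whose last snapshots show $(Z,A)$ and $(Z',A')$, with the first taken earlier. Then $Z\subseteq Z'$ and $A\subseteq A'$. Let $D$ be the intersection of their new frozen sets.

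- Suppose that their choices are equal or are the ends of an extension edge. Both new plans are then iterated extensions of one plan, over a face $X$ with $D\subseteq\chi(X)^*$. Lemma 7(3) gives compatibility.
- Otherwise their choices are different ends of a move edge with label $J\supseteq K$. Then $A\subseteq J$, since otherwise both would have chosen the consensus output. Hence $D\subseteq K\cup A\subseteq J$, and Lemma 7 again gives compatibility.

For (I3), let $q$ commit in phase $r$ after seeing the face $Z_q$. Since $|Z_q|=r$, every face on the path contains $Z_q$, so $q$ is active in all of them. An agent entering phase $r+1$ has seen more than $r$ vertices. Its last snapshot is therefore later than the one that showed $Z_q$, and $q\in A$. So $q$ lies in its new frozen set.

Its choice also agrees with $q$'s result on $q$. This is clear if the two drafts are equal or are the ends of an extension edge. On a move edge, either $q\in J$ and the two ends agree on $q$, or $q\notin J$ and the choice is $q$'s result.

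*Safety.* In a finite execution, let $r$ be the last phase in which someone commits. Choose a draft $w$ as follows. If the phase takes place inside a move edge and an agent outside its label has a result, take that result. Otherwise take the result of any agent that commits in phase $r$.

By the preceding argument and (I3), the outcome of $w$ contains all commitments. The face of $w$ consists of posted vertices. So safety follows from the monotonicity of $\Delta$.

*Liveness.* Let $Q$ be live, and let $X$ be the face of all vertices ever posted. We show by induction that all correct agents reach step 4 of every phase $r\le|X|$. Step 1 terminates by Lemma 9(2), and step 2 is wait-free.

Suppose that a correct agent $p\notin J$ waits forever in step 3. Then no vertex outside $Y$ is posted, so $Q\subseteq\chi(Y)$. Since $p\in Q\setminus J$, we have $Q\in\mathcal M$. No position divisible by $3$ is posted, so all correct agents are inside the same edge and join its consensus protocol. This contradicts Lemma 9(1).

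If $r<|X|$, all correct agents go on to phase $r+1$. In phase $|X|$ they see $Z=X$. They are active because $Q\subseteq\chi(X)$ is live, so they commit. ∎

The converse needs no assumption on the setting.

**Theorem 11 (Completeness).** *In every setting, every solvable task has a root plan.*

*Proof.* Fix a protocol solving the task. An *$X$-configuration* is a global state reachable by agents starting at the vertices of $X$. It is also a $Y$-configuration for every face $Y\supseteq X$. It is *$X$-final* if all agents of $\chi(X)^*$ have committed. Running the live subsets of $\chi(X)$ one after another extends every $X$-configuration to an $X$-final one. We write $dp$ for the configuration reached from $d$ by a step of $p$.

Two configurations are *similar* if, for some chat $H$, they differ only in the local states of members of $H$ and in the content of that chat. For distinct agents $p,q$, the configurations $dpq$ and $dqp$ are similar. Indeed, if both agents use the same chat, take that chat. If one posts and the other takes a snapshot, take the singleton of the latter. In all other cases the steps commute.

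For every $X$-final $e$ and every vertex $x$ of the link of $X$, fix an $(X+x)$-final extension $e^x$. Define $s(e)$ recursively. Its outcome consists of the commitments of $\chi(X)^*$ in $e$, and $s(e)^x=s(e^x)$. We prove two claims by downward induction on $X$, where $P=\chi(X)$.

- **(A)** $s(e)$ is a plan for every $X$-final $e$.
- **(B)** Let $F\subseteq P^*$. Let $c,c'$ be similar, possibly equal, $X$-configurations in which all agents of $F$ have committed, to the same vertices in both. Then $s(e)\approx_F s(e')$ for all $X$-final extensions $e$ of $c$ and $e'$ of $c'$.

The theorem is (A) for the initial configuration and $X=\varnothing$.

For (A), safety gives $o(s(e))\in\Delta(X)$. Coherence is (B) for $X+x+y$, with $c=c'=e$ and $F=P^*$.

We prove (B) by a second downward induction, on $F$. Put $B=P\setminus F$. Suppose first that $B$ is cohesive in $P$, which includes the case $F=P^*$. Then (B) for the faces $X+x$ gives $s(e)^x\approx_F s(e')^x$, and hence $s(e)\sim_F s(e')$.

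Otherwise there is a live $L\subseteq P$ such that, for every chat $H$, the set $L\setminus H$ contains a live set meeting $B$. From now on, we consider only $X$-configurations in which $F$ has committed as in $c$.

Call a configuration *ripe* if some agent $a\in L\cap B$ has committed. By (B) for $F\cup\{a\}$, the plans of all final extensions of a ripe $d$ lie in one $\approx_F$-class, which we denote by $[d]$. For any $d$, let $V(d)$ be the set of classes of ripe configurations reachable from $d$ by steps of $L$. It is non-empty by liveness.

*(i) If $d,d'$ are similar, then $V(d)\cap V(d')\ne\varnothing$.* Let $H$ be the chat in which they differ. Choose a live $L'\subseteq L\setminus H$ and an agent $a\in L'\cap B$. Run $L'$ in round-robin order from both configurations until $a$ has committed. These agents behave identically in the two runs. We reach similar ripe configurations in which $a$ has made the same commitment. By (B) for $F\cup\{a\}$, their classes coincide.

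*(ii) Every $V(d)$ is a singleton.* Call $d$ *multivalent* otherwise. We claim that, for multivalent $d$ and $p\in L$, some run of $L$ ending with a step of $p$ leads to a multivalent configuration.

Suppose not. Then $V(gp)$ is a singleton for every $g$ reachable from $d$ by steps of $L\setminus\{p\}$. For $q\in L\setminus\{p\}$, applying (i) to $gpq$ and $gqp$ gives $V(gp)=V(gqp)$. So all these singletons equal $V(dp)$. If $d'$ is ripe and reachable from $d$ by steps of $L$, then $d'p$ extends one of the configurations $gp$. Hence $[d']=[d'p]\in V(dp)$, and $d$ is not multivalent. This proves the claim.

Applying the claim to the members of $L$ in round-robin order gives an execution with correct set $L$ that never becomes ripe. This contradicts liveness.

*(iii) $V(dq)=V(d)$ for every $q\in P$.* For $q\in L$ this follows from (ii). For $q\notin L$, use induction on the length of a shortest run of $L$ from $d$ to a ripe configuration. If $d$ is ripe, both sides are $\{[d]\}$. Otherwise, let $p$ take the first step of that run. Then
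$$V(d)=V(dp)=V(dpq)=V(dqp)=V(dq).$$
The outer equalities follow from (ii), the second from the induction hypothesis, and the third from (i) and (ii).

It follows that $V(e)=V(c)=V(c')=V(e')$. Final configurations are ripe, so $s(e)\approx_F s(e')$. ∎

## 4 Complexity of Commitment Updates

Throughout this section the setting is fixed. Tasks are given by listing their complexes and the map $\Delta$.

**Theorem 12 (Classification).** *Deciding whether a given task is solvable is:*

1. *in P, if the rank is at most $1$;*
2. *NP-complete, if the rank is $2$ and $\mathcal A\setminus L$ is cohesive in $\mathcal A$ for every divided live set $L$;*
3. *PSPACE-complete, if the rank is $2$ and $\mathcal A\setminus L$ is not cohesive in $\mathcal A$ for some divided live set $L$;*
4. *undecidable, if the rank is at least $3$.*

*The same classification holds when the input is a **DDSL** update task.*

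The theorem follows from Lemmas 13, 15, 16 and 17.

**Lemma 13 (Upper bounds).** *The upper bounds in items 1 to 3 hold.*

*Proof.* By Theorems 10 and 11, we must decide whether a root plan exists. A plan is a tree of depth at most $|\mathcal A|$, so it has polynomial size.

By downward induction on $|X|$, being a plan over $X$ and being related by $\approx_F$ are decidable in polynomial space. Indeed, $\approx_F$ is reachability in a graph whose nodes have polynomial length, and whose edges are decided by tests at the next level. There is a constant number of levels. This proves item 3.

Call $X$ *simple* if $\mathcal A\setminus\chi(X)^*$ is cohesive in $\mathcal A$. Faces containing a simple face are simple. Let $X$ be simple and put $F=\chi(X)^*$. Downward induction on $Y\supseteq X$ shows that any two plans over $Y$ that agree on $F$ are related by $\sim_F$. So coherence at $X$ is automatic, and all relations between plans over $X$ depend only on their outcomes.

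Consequently, an outcome over a simple face $X$ belongs to a plan exactly when, for every $x$ in the link, it extends to the outcome of a plan over $X+x$. Working downwards, we compute in polynomial time these outcomes, one plan for each, and all the relations between them. If the rank is at most $1$, the empty face is simple. This proves item 1.

In item 2, a face whose colors contain a divided set is simple. Over any other face $X$, every set is cohesive in $\chi(X)$. Then $\sim_F$ is transitive and contains $\sim_{F'}$ for all $F'\supseteq F$, so $\approx_F$ equals $\sim_F$. It can therefore be tested by polynomially many tests at the next level. Hence a guessed root plan can be verified in polynomial time. ∎

Both hardness proofs rest on the following observation. Call two faces with the same colors *adjacent* if they differ in one vertex.

**Lemma 14 (Propagation).** *Suppose that $B$ is not cohesive in $P$.*

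1. *The frozen set of every move over a face with colors $P$ meets $B$. Moreover, $(P\setminus\{a\})^*$ meets $B$ for every agent $a$.*
2. *Let $u$ be a plan over $R$, and let $F\subseteq\chi(R)^*$. Let $\mathcal Y$ be an adjacency-connected set of faces with colors $P$ that contain $R$. Suppose that commitments of agents in $B$ carry labels, and that in every plan over a face of $\mathcal Y$ that agrees with $u$ on $F$, all active agents of $B$ have a common label. Then this label is the same for all $Y\in\mathcal Y$ and all plans $t\approx_F u^Y$.*

*Proof.* If a frozen set $J$ missed $B$, the cohesion of $P\setminus J$ would imply that of $B$. The second assertion of item 1 is the failure of cohesion applied to the chat $\{a\}$.

For item 2, every move with frozen set containing $F$ also freezes an agent of $B$, so it preserves the label. Let $Y,Y'\in\mathcal Y$ be adjacent, and put $T=Y\cap Y'$. By Lemma 7, $u^Y\approx_F(u^T)^Y$ and $u^{Y'}\approx_F(u^T)^{Y'}$. Some agent of $B$ is active in $T$, and its commitment in $u^T$ occurs in both extensions. ∎

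In the next two proofs, $\varphi$ is a 3-CNF formula in which every variable occurs. An agent whose input is a variable $z$ must commit to a truth value for $z$. An agent whose input is a clause $\gamma$ must commit to a satisfying assignment of the variables of $\gamma$. The tables have polynomial size because $\mathcal A$ is fixed.

**Lemma 15 (NP-hardness).** *If the rank is at least $2$, solvability of update tasks is NP-hard.*

*Proof.* Let $L$ be divided, so that $L$ is not cohesive in $L$. For each variable $z$ and clause $\gamma$ containing it, take as facets all ways of giving the agents of $L$ inputs from $\{z,\gamma\}$. An outcome is admissible if its assignments agree wherever they overlap.

If $\varphi$ is satisfiable, all agents answer from one fixed solution. Conversely, let $s$ be a root plan. Define $\beta(z)$ as the value that $s$ gives to $z$ on the facet where all inputs are $z$. Apply Lemma 14 with $B=P=L$ and $R=F=\varnothing$, using the value of $z$ as label. It shows that $s$ gives $z$ the same value on the facet where all inputs are $\gamma$. Hence $\beta$ satisfies every clause. ∎

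For PSPACE-hardness we use the following problem, which is PSPACE-complete [17]. Given $\varphi$ and two solutions $\beta,\beta'$, decide whether a sequence of solutions leads from $\beta$ to $\beta'$, changing at most one variable at each step. In our reduction, one group names the variable that may change, and the remaining agents check the assignment.

**Lemma 16 (PSPACE-hardness).** *If $\mathcal A\setminus L$ is not cohesive in $\mathcal A$ for some divided live set $L$, then solvability of update tasks is PSPACE-hard.*

*Proof.* Put $G=\mathcal A^*$ and $B=G\setminus L$. Then $B$ is not cohesive in $G$, and $L$ is not cohesive in $L$.

*The update.* Facets have colors $G$. Agents of $L$ have arbitrary inputs in $\{0,1\}$. Either all agents of $B$ have the input *idle*, or they all have inputs from $\{z,\gamma\}$, for a variable $z$ and a clause $\gamma$ containing it.

An idle agent commits to the empty assignment. An agent of $L$ commits to a variable or to the symbol $*$. Let $W$ be the set of variables chosen by $L$. An outcome is admissible if it satisfies three conditions.

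- **(a)** If $B$ is idle, nobody chooses $*$.
- **(b)** If $W\not\subseteq\{z\}$, all assignments chosen by $B$ that are defined on $z$ agree on $z$.
- **(c)** If $W\neq\varnothing$ and all inputs of $L$ are $0$, all assignments chosen by $B$ are restrictions of $\beta$. The same holds with $1$ and $\beta'$.

*From a sequence to a protocol.* Let $\beta=\beta_0,\dots,\beta_\ell=\beta'$ be solutions, with $\ell\geq1$, where $\beta_{i-1}$ and $\beta_i$ differ at most at $z_i$. Form the list of *stations*
$$(z_1,\beta_0),\ (z_1,\beta_1),\ (z_2,\beta_1),\ (z_2,\beta_2),\ \dots,\ (z_\ell,\beta_\ell).$$

Agents of $L$ run approximate agreement on this list. They start at the first station with input $0$, and at the last with input $1$. Each posts its station and takes a snapshot. It chooses $*$ if it sees a non-idle agent of $B$, and the variable of its station otherwise.

An agent of $B$ posts its input and takes a snapshot. It answers from the assignment of any posted station, or from $\beta$ if it sees none.

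This protocol is wait-free, so it suffices to check safety when all agents of a facet have committed. Condition (a) is clear. If $W\ne\varnothing$, some station was posted before any non-idle input, so every non-idle agent uses a posted station. This gives (c). Posted stations are equal or consecutive. If their assignments differ at $z$, then both stations have variable $z$, so $W\subseteq\{z\}$. This gives (b).

*From a root plan to a sequence.* Let $s$ be any plan over a face $X$ with colors $L$. Its outcome contains no $*$, because it extends to an idle facet. Let $X[z]$ and $X[\gamma]$ be the facets containing $X$ in which all inputs of $B$ are $z$, respectively $\gamma$. Fix $b\in B$, and let $\beta_s(z)$ be the value chosen by $b$ in $s^{X[z]}$. Say that $s$ is *open at $z$* if all agents of $L$ choose $z$.

If $s$ is not open at $z$, condition (b) and Lemma 14 show that $b$ gives $z$ the value $\beta_s(z)$ in $s^{X[\gamma]}$, for every clause $\gamma$ containing $z$. So if $s$ is open at no variable, then $\beta_s$ is a solution.

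Call two plans $s,t$ over faces with colors $L$ *neighbors* in either of two cases:

- $s\sim_F t$ for some $F$;
- $s=u^X$ and $t=u^{X'}$, where $X,X'$ are adjacent and $u$ is a plan over $R=X\cap X'$. In this case put $F=\chi(R)^*$.

In both cases $s$ and $t$ agree on $F$, and $F\ne\varnothing$ by Lemma 14(1). Moreover,
$$\beta_s(z)=\beta_t(z)\quad\text{unless all agents of }F\text{ choose }z.\tag{1}$$
To see this, suppose that some agent of $F$ chooses another variable. Then (b) supplies the hypothesis of Lemma 14(2), with the value of $z$ as label. In the first case, apply that lemma to $s$ and $\mathcal Y=\{X[z]\}$, using $s^{X[z]}\approx_F t^{X[z]}$. In the second case, apply it to $u$ and $\mathcal Y=\{X[z],X'[z]\}$, using Lemma 7(3).

Now let $s_0$ be a root plan. Change the inputs of $L$ from $0$ to $1$, one agent at a time. By Lemma 7(3), we obtain a sequence of neighbors from the extension of $s_0$ to the all-$0$ face to its extension to the all-$1$ face. By (c), the first assignment is $\beta$ and the last is $\beta'$.

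By (1), the assignments of neighbors differ in at most one variable. If one of two neighbors is open at $z$, their assignments differ at most at $z$, and the other is not open at a different variable. So all changes during a maximal stretch of open plans concern a single variable, including the changes on entering and leaving it. Delete the open plans, keeping the first and last terms of the sequence. The remaining assignments are the required sequence of solutions. ∎

For the last case we recall two published results. A *loop agreement task* is given by a finite 2-complex $K$, three vertices, and three simple paths joining them in pairs. Processes have inputs in $\{0,1,2\}$. Let $\Lambda(I)$ be the corresponding vertex if $|I|=1$, the corresponding path if $|I|=2$, and $K$ if $|I|=3$. The outputs must form a simplex of $\Lambda(I)$, where $I$ is the set of inputs of the participants. This task is colorless.

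- **Fact A** [8,20,21]. Consider at least three processes with read/write memory. If the loop formed by the three paths is contractible in $K$, the task is solvable wait-free. Otherwise no protocol solves it while tolerating two crashes. Contractibility of the loop is undecidable.
- **Fact B** [16]. Let an adversary have rank $k\geq1$ when the only non-empty chats are singletons; this number is called *setcon* in [16]. A colorless task solvable under this adversary with read/write memory is also solvable while tolerating $k-1$ crashes.

**Lemma 17 (Undecidability).** *If the rank is at least $3$, solvability of update tasks is undecidable.*

*Proof.* Choose a live set $G$ with $\rho(G)\ge3$. Given a loop agreement task, take as facets all ways of giving the agents of $G$ inputs in $\{0,1,2\}$. An outcome is admissible if its values form a simplex of $\Lambda(I)$, where $I$ is the set of inputs of the facet. If the loop is contractible, this update is solvable by Fact A.

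Conversely, take a protocol for the update. Consider a finite execution whose participants have input set $I\neq\varnothing$. We can give the absent agents of $G$ inputs from $I$, and run $G$ until everyone has committed. Hence the values committed so far form a simplex of $\Lambda(I)$.

We now remove the chats. For every non-empty chat $H\subseteq G$, add a *server* process $\sigma_H$. A member of $H$ posts each of its chat messages as a request. The server repeatedly appends pending requests to a log and posts the log. The member waits until its request appears, and reads the log up to that point. This implements the chat on the board. Agents post their commitments, and every process outputs the first committed value that it sees.

For a live $L\subseteq G$, put
$$\widehat L=L\cup\{\sigma_H\mid H\cap L\neq\varnothing\}.$$
If the set of correct processes is $\widehat L$, then exactly the agents of $L$ take infinitely many simulated steps, so they commit. Thus we have a read/write protocol for loop agreement under the adversary consisting of the sets $\widehat L$.

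We claim that, for $P\subseteq G$, the family $\{\widehat L\mid L\in\mathcal L,\ L\subseteq P\}$ has setcon at least $\rho(P)$. Take a live $L\subseteq P$ attaining the maximum in Definition 5, and remove one process from $\widehat L$. Put $H'=\{a\}$ if it is an agent $a$, and $H'=H\cap L$ if it is a server $\sigma_H$. The remaining set contains $\widehat{L'}$ for every live $L'\subseteq L\setminus H'$, and $\rho(L\setminus H')\ge\rho(P)-1$. Since setcon is monotone in the family, the claim follows by induction on $|P|$.

So the new adversary has setcon at least $3$. By Facts B and A, the loop is contractible. ∎

We finish by evaluating Theorem 12 on some standard models.

**Corollary 18.** *Let $n=|\mathcal A|$ be fixed. In items 1 and 2, let the chats be the sets of at most $m\geq1$ agents.*

1. *Let the live sets be those of size at least $n-t$, where $0\le t<n$. Solvability is in P if $t<m$, NP-complete if $m\le t<2m$, and undecidable if $t\ge2m$.*
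2. *Let the live sets be the non-empty sets of size at most $k$, where $1\le k\le n$. Solvability is in P if $k\le m$, and undecidable if $k>2m$. For $m<k\le2m$, it is NP-complete if $n\le2m+1$, and PSPACE-complete if $n\ge2m+2$.*
3. *Let the setting be wait-free, with any family of chats such that $\mathcal A\notin\mathcal H$. Solvability is undecidable if $\mathcal A$ cannot be split into two chats. Otherwise it is PSPACE-complete if $\mathcal A$ can also be split into two sets that are not chats, and NP-complete if it cannot.*

*Proof.* In item 1 the rank is $\lfloor t/m\rfloor+1$. A divided set has at least $n-t+m$ members, so for $t<2m$ its complement is a chat.

In item 2 the rank is $\lceil k/m\rceil$. For $k>m$, the smallest divided sets have $m+1$ members, and a set is cohesive in $\mathcal A$ exactly when it has at most $m$ members.

In item 3 the rank is the least number of chats covering $\mathcal A$. The cohesive sets are the chats, and the divided sets are the sets that are not chats. ∎

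Version 3 of the motivating example is item 1 with $m=2$ and $t=n-1$. Version 4 is item 3. Version 5 is item 2 with $n=4$, $m=1$ and $k=2$.

## 5 Conclusion and Further Work

We have determined, for every fixed family of chats and every crash adversary, how hard it is to decide whether a commitment update can be carried out. In the decidable settings, the answer depends only on which agents are active and which groups are cohesive. It is expressed by renegotiations that respect the links of the input complex. The PSPACE-complete case arises when a divided group leaves behind agents that do not form a cohesive group.

Our results assume a common board, deterministic protocols, and agents that fail only by falling silent. Removing the board would let the group split into parts that never hear from each other. Allowing agents to break their commitments would connect the problem with the unfaithful agents mentioned in [10]. The complexity when the setting is part of the input also remains open. Finally, it would be useful to axiomatize an extension of **DDSL** with a modality stating that an update can be carried out.

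## References

1. Y. Afek, H. Attiya, D. Dolev, E. Gafni, M. Merritt, N. Shavit. Atomic snapshots of shared memory. *J. ACM* 40(4), 1993.
2. T. Albouy, A. Fernández Anta, C. Georgiou, N. Nicolaou, J. Wang. On the decidability of distributed tasks with output sets under asynchrony and any number of crashes. arXiv:2604.06920, 2026.
3. H. Attiya, A. Castañeda, T. Nowak. Topological characterization of task solvability in general models of computation. arXiv:2301.13837, 2023.
4. H. Attiya, P. Fraigniaud, A. Paz, S. Rajsbaum. Solvability characterization for general three-process tasks. *PODC*, 2025.
5. H. Attiya, N. Lynch, N. Shavit. Are wait-free algorithms fast? *J. ACM* 41(4), 1994.
6. O. Biran, S. Moran, S. Zaks. A combinatorial characterization of the distributed 1-solvable tasks. *J. Algorithms* 11(3), 1990.
7. O. Biran, S. Moran, S. Zaks. Deciding 1-solvability of distributed task is NP-hard. *WG*, 1990.
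8. E. Borowsky, E. Gafni, N. Lynch, S. Rajsbaum. The BG distributed simulation algorithm. *Distributed Computing* 14(3), 2001.
9. B. Chor, L. Moscovici. Solvability in asynchronous environments. *FOCS*, 1989.
10. G. Cignarale, H. Rincon Galeana. A dynamic deontic simplicial logic for joint commitments. arXiv:2605.26883, 2026.
11. C. Delporte-Gallet, H. Fauconnier, E. Gafni, P. Kuznetsov. Set-consensus collections are decidable. arXiv:1607.05635, 2016.
12. C. Delporte-Gallet, H. Fauconnier, R. Guerraoui, A. Tielmann. The disagreement power of an adversary. *Distributed Computing* 24, 2011.
13. M. Fischer, N. Lynch, M. Paterson. Impossibility of distributed consensus with one faulty process. *J. ACM* 32(2), 1985.
14. E. Gafni. Round-by-round fault detectors: unifying synchrony and asynchrony. *PODC*, 1998.
15. E. Gafni, E. Koutsoupias. Three-processor tasks are undecidable. *SIAM J. Comput.* 28(3), 1999.
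16. E. Gafni, P. Kuznetsov. Turning adversaries into friends: simplified, made constructive, and extended. *OPODIS*, 2010.
17. P. Gopalan, P. Kolaitis, E. Maneva, C. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Comput.* 38(6), 2009.
18. É. Goubault, J. Ledent, S. Rajsbaum. A simplicial complex model for dynamic epistemic logic to study distributed task computability. *Information and Computation* 278, 2021.
19. M. Herlihy. Wait-free synchronization. *ACM TOPLAS* 13(1), 1991.
20. M. Herlihy, D. Kozlov, S. Rajsbaum. *Distributed Computing Through Combinatorial Topology*. Morgan Kaufmann, 2014.
21. M. Herlihy, S. Rajsbaum. The decidability of distributed decision tasks. *STOC*, 1997.
22. M. Herlihy, N. Shavit. The topological structure of asynchronous computability. *J. ACM* 46(6), 1999.
23. P. Kuznetsov, T. Rieutord. On decidability of 2-process affine models. arXiv:2008.02099, 2020.
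24. P. Kuznetsov, T. Rieutord, Y. He. An asynchronous computability theorem for fair adversaries. *PODC*, 2018.
25. H. Rincon Galeana, S. Rajsbaum, U. Schmid. Continuous tasks and the chromatic simplicial approximation theorem. arXiv:2109.01439, 2021.
26. V. Saraph, M. Herlihy, E. Gafni. An algorithmic approach to the asynchronous computability theorem. *J. Appl. Comput. Topol.* 1, 2018.
27. *Wait-free solvability of general tasks and a new proof of the renaming dichotomy*. arXiv:2612.25460, 2026.
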